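# The Exact Divergence Threshold of the Proportionate Recursive Maximum Correntropy Criterion Algorithm with Independent Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

The published stability condition of the proportionate recursive maximum correntropy criterion (PRMCC) algorithm comes from a linearized model. This paper analyzes the exact recursion. The system is time invariant, the regressors are i.i.d. Gaussian with any nonsingular covariance, and the noise is i.i.d., independent of the regressors and not identically zero. No noise moments are required.

Let $g_*$ be the supremum of the proportionate gains. If $g_*<2$, the probability of divergence is zero, and the estimate almost surely returns infinitely often to every neighborhood of the true system. This case includes the plain recursive MCC algorithm. If $g_*>2$, the probability of divergence is positive from every initialization, and the weight error tends to infinity in probability. The threshold is the same for every filter length, forgetting factor in $(0,1)$ and finite kernel bandwidth. The case $g_*=2$ is left open.

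## 1. Introduction

Adaptive filters for impulsive noise often discount samples with large errors. The maximum correntropy criterion (MCC) does this with a Gaussian kernel [1]. The recursive MCC (RMCC) algorithm is the corresponding least squares filter with error-dependent weights [2]. For sparse systems, proportionate updating gives larger gains to larger taps [3, 4]. Qin, Tao, Yang and Jiang [5] joined the two ideas in the PRMCC algorithm. Its gains are scaled by a trace controller $\theta$, and the first design question is how large $\theta$ may be.

Earlier work on such questions is of two kinds. The first studies approximate moment recursions, as in [6] for the recursive least M-estimate algorithm and in [5] for PRMCC. In [5], the kernel is replaced by a Taylor polynomial and two random matrices by their steady-state means. This gives a bound on $\theta$ of order $1/(1-\lambda)$, where $\lambda$ is the forgetting factor. It describes a filter that is already near the solution.

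The second kind studies the probability of divergence (POD), that is, the probability that the weight error tends to infinity. Nascimento and Bermudez [7] showed that the least-mean fourth algorithm with unbounded input has positive POD at every step size. Chen et al. [8] proved that a gradient-type generalized MCC filter has zero POD when it has one tap and no noise. We know of no such result for recursive MCC filters. They have an added difficulty: a large error causes nearly all samples to be discounted, so the inverse correlation matrix grows exponentially and one update can be as large as the error itself.

This paper determines the divergence threshold of PRMCC for a fixed system, independent Gaussian regressors and independent nonzero noise. The POD is zero if the peak gain is below $2$ and positive if it is above $2$. The proof has three parts.

1. At large error, the sample weights are so far apart that the update interpolates only $N$ samples, where $N$ is the filter length. This limit of weighted least squares is familiar from layered least squares [9].
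2. Each accepted sample multiplies the error of a tap with gain $g$ by a heavy-tailed factor. To leading order, its mean logarithm has the sign of $|1-g|-1$.
3. In a single step, this drift can be far smaller than the variance. We show that steps with substantial drift occur often enough to decide the long-run behavior.

Section 2 recalls the algorithm. Section 3 states the result and derives it from seven lemmas, which are proved in the appendices. Section 4 evaluates the threshold for the settings of [5], and Section 5 concludes.

**Notation.** Bold letters denote the original vectors and matrices, and plain letters their normalized versions. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. Positive constants $c,C$ depend only on the model and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$. The scale $M$ is always sufficiently large. Its lower bound, and the $O(\cdot)$ terms in probabilities, may also depend on fixed exponents $\varepsilon,\delta,\eta$.

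## 2. The PRMCC Adaptive Filtering Algorithm

The observations are
$$d(n)=\mathbf w_N^T\mathbf x_N(n)+v(n),\tag{1}$$
where $\mathbf w_N\in\mathbb R^N$ is unknown. Put $e(n)=d(n)-\mathbf w_N^T(n-1)\mathbf x_N(n)$ and $\kappa(n)=\exp(-e^2(n)/2\sigma^2)$. By the matrix inversion lemma, Algorithm 1 of [5] is
$$\begin{aligned}\mathbf P^{-1}(n)&=\lambda\mathbf P^{-1}(n-1)+\kappa(n)\mathbf x_N(n)\mathbf x_N^T(n),\\ \mathbf w_N(n)&=\mathbf w_N(n-1)+\mathbf G(n-1)\mathbf P(n)\mathbf x_N(n)\kappa(n)e(n).\end{aligned}\tag{2}$$
The matrix $\mathbf G(n)$ is diagonal, with entries
$$g_i(n)=\theta\left[\frac{1-\alpha}{2N}+(1+\alpha)\frac{|w_i(n)|}{2\|\mathbf w_N(n)\|_1+\epsilon_0}\right].\tag{3}$$
They lie between
$$g_0=\frac{\theta(1-\alpha)}{2N}\qquad\text{and}\qquad g_*=g_0+\frac{\theta(1+\alpha)}2.\tag{4}$$
The choice $\alpha=-1$, $\theta=N$ gives RMCC. The weight error is $\mathbf h_N(n)=\mathbf w_N-\mathbf w_N(n)$.

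## 3. Performance Analysis

The following assumptions hold throughout.

**Assumption 1.** The noise is i.i.d. and independent of the regressors, and $\Pr(v(n)\ne0)>0$.

**Assumption 2.** The regressors $\mathbf x_N(n)$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf R)$, with $\mathbf R$ positive definite.

**Assumption 3.** The system is fixed, $0<\lambda<1$, $-1\le\alpha<1$, and $\sigma,\theta,\epsilon_0\in(0,\infty)$. The initial weight vector and the positive definite matrix $\mathbf P(0)$ are arbitrary.

### 3.1 Stability Condition

**Theorem 1.** Let Assumptions 1–3 hold.

(a) If $g_*<2$, then $\liminf_n|\mathbf h_N(n)|=0$ almost surely. In particular, the POD is zero.

(b) If $g_*>2$, then with positive probability $|\mathbf h_N(n)|\ge n^{4/5}$ for all large $n$. Moreover, $|\mathbf h_N(n)|+\|\mathbf P^{-1}(n)\|\to\infty$ almost surely, and $|\mathbf h_N(n)|\to\infty$ in probability.

The critical trace controller is therefore
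$$\theta_c=\frac{4N}{(1+\alpha)N+1-\alpha}.\tag{5}$$

**Corollary 1.** Under Assumptions 1–3, conclusion (a) holds for RMCC. It also holds for PRMCC with any $\theta$ if each gain is replaced by $\min(g_i,\bar g)$ for a fixed $\bar g\in(0,2)$.

### 3.2 Reduction to $N$ Stored Samples

Let $c_\sigma=\sigma\sqrt{2\log(1/\lambda)}$. Define $x_n=\mathbf R^{-1/2}\mathbf x_N(n)$, $v_n=v(n)/c_\sigma$, $h_n=\mathbf R^{1/2}\mathbf h_N(n)/c_\sigma$, $S_n=\mathbf R^{-1/2}\mathbf P^{-1}(n)\mathbf R^{-1/2}$ and $G=\mathbf R^{1/2}\mathbf G\mathbf R^{-1/2}$. Then $(h_n,S_n)$ is the Markov chain
$$\begin{gathered}e_n=x_n\cdot h_{n-1}+v_n,\qquad S_n=\lambda S_{n-1}+\lambda^{e_n^2}x_nx_n^T,\\ h_n=h_{n-1}-G(h_{n-1})k_ne_n,\qquad k_n=\lambda^{e_n^2}S_n^{-1}x_n.\end{gathered}\tag{6}$$
The taps of a vector $y$ are $y^{(i)}=(\mathbf R^{-1/2}y)_i$, so that $(Gy)^{(i)}=g_iy^{(i)}$. For large $h$,
$$g_i=g_0+(g_*-g_0)\frac{|h^{(i)}|}{\sum_j|h^{(j)}|}+O(1/|h|).$$
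Consequently,
$$G(h)h=\gamma(h)h+b(h)+O(1),\qquad b(h)\perp h,\tag{7}$$
where $\gamma$ is bounded, and $b$ is Lipschitz and positively homogeneous of degree one.

Conditioning on $v_n$ gives
$$\Pr(|e_n|\le z\mid\text{past})\asymp\min(1,z/|h_{n-1}|)\qquad(z\ge C).\tag{8}$$
If $m=|h_{n-1}|$ is large, the conditional density of $e_n$ is at most $C/m$, and it is at least $c/m$ on $[-m,m]$. The lower bound persists if we also require $|v_n|\le C$.

If $u'$ is a unit eigenvector for the least eigenvalue of $S_{n-1}$, the matrix inversion lemma gives
$$|k_n|\le\frac{|S_{n-1}^{-1}x_n|}{x_n^TS_{n-1}^{-1}x_n}\le\frac1{|u'\cdot x_n|}.\tag{9}$$

Give sample $n$ the *score* $s_n=n-e_n^2$. Treat an orthonormal eigenbasis of $S_0$ as $N$ *virtual* samples, whose scores are the logarithms of the eigenvalues to base $1/\lambda$. Summing over real and virtual samples up to time $n$,
$$\lambda^{-n}S_n=\sum_i\lambda^{-s_i}x_ix_i^T,\qquad k_n=\arg\min_k\sum_i\lambda^{-s_i}(x_i\cdot k-1_{i=n})^2.\tag{10}$$

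The $N$ best (highest-scoring) samples are called *stored*. Their scores are $z_1\ge\dots\ge z_N$, and $\ell_n$ is the value of $z_N$ at time $n$. Sample $n$ is *accepted* if $s_n>\ell_{n-1}$. Equivalently, $|e_n|$ is below the *window* $r_n=\sqrt{(n-\ell_{n-1})^+}$.

Let $u$ be a unit normal to the $N-1$ best samples at time $n-1$, with $u\cdot h_{n-1}\ge0$. The *ideal increment* is
$$\Delta_n=-1_{|e_n|<r_n}\,G(h_{n-1})\,u\,\frac{e_n}{u\cdot x_n}.\tag{11}$$

In Lemmas 1–3, we assume $\|S_0\|\le M$ and $\log\|S_0^{-1}\|\le M^{0.68}$, and consider times $n\le M^2$.

**Lemma 1.** Let the scores be computed from any adapted sequence $h_n$. For a constant $\Gamma$, (T1) and (T2) below hold with probability at least $1-M^{-5}$, and (T3) holds with probability $1-O(M^{-0.2})$.

- **(T1)** Every $|x_n|$ is at most $\log M$. Any $N$ samples form a matrix with least singular value at least $M^{-C}$.
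- **(T2)** Every block of $T\ge M^{1/2}$ consecutive times on which $|h_{n-1}|\le T^{3/2}/(\Gamma\log M)$ contains $N$ samples with $e_n^2\le T$.
- **(T3)** As long as the error norm has stayed in $[M^{0.99}/2,\,2M^{1.01}]$ and at most $M^{0.4}$ samples have been accepted, each new score differs from every stored score by at least $\log^3M$.

On (T1), the Courant–Fischer theorem and (10) give
$$\text{the }j\text{th largest eigenvalue of }S_n=\lambda^{n-z_j}M^{O(1)}.\tag{12}$$
Also, $\|S_n\|\le\lambda^n\|S_0\|+C\log^2M$. If the error norm is at most $H$ before time $n$, where $H\ge M^{0.9}$, then (T2) and (12) give
$$r_n^2+\log\|S_n^{-1}\|\le C\big(\log^+\|S_0^{-1}\|+(H\log M)^{2/3}\big).\tag{13}$$

**Lemma 2.** On (T1), the filter (6) satisfies $|h_n-h_{n-1}-\Delta_n|\le M^{-10}$ in each of these cases:

(i) $s_n\le\ell_{n-1}-\log^2M$;

(ii) $s_n$ and the $N-1$ best earlier scores are all at least $\ell_{n-1}+\log^2M$.

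The next lemma needs no separation of scores.

**Lemma 3.** There is a constant $C_0\ge1$ with the following property. Let $0<\delta\le0.01/C_0$, $|h_0|\le2M$ and $\log\|S_0^{-1}\|\le M^{2/3+\delta}$. Put
$$p_n=\max(M^{1/3-\delta},\sqrt n/2),\qquad H=M^{C_0\delta}\max(|h_0|,M^{1/2}),$$
and let $\nu$ be the time of the $N$th sample with $|e_n|\le p_n$. With probability $1-O(1/\log M)$:

- up to time $\nu$, at most $C_0\delta\log M$ samples are accepted and $|h_n|\le H$;
- $\nu\le C\max(M^{1/2},(H\log M)^{2/3})$;
- if $|h_n|\ge M^{1-2\delta}$ for all $n\le\min(\nu,4M^{2/3-2\delta})$, then no virtual sample is stored at time $\nu$.

### 3.3 Large-error Analysis

Call $(h_0,S_0)$ *regular* if, with $M=|h_0|$, we have $\|S_0\|\le M$ and $\log\|S_0^{-1}\|\le M^{0.68}$, and the virtual scores are at least $\log^2M$ apart.

From a regular state, define the *reduced filter* as follows. It copies (6) until the first time at which $n>M^2$ or the increment differs from $\Delta_n$ by more than $M^{-10}$. From that time on, it uses (11) exactly, with its own errors and scores. Its deviations from (11) total at most $M^{-8}$, so we do not distinguish its error at one acceptance from its error just before the next. By Lemma 2, it agrees with the true filter while (T1) and (T3) apply.

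Lemmas 4–6 concern the reduced filter. A *step* goes from one acceptance time $t_k$ to the next, with $t_0=0$. For the state at $t=t_k$, put
$$\begin{gathered}m=|h|,\qquad q=m^{1/3},\qquad\bar r=q+\sqrt{(t-\ell_t)^+},\qquad K=\bar r/q,\\ \rho=\operatorname{dist}(h,\mathbb Ru),\qquad a=\min(1,\bar r/\rho).\end{gathered}\tag{14}$$
Here $a=1$ if $\rho=0$. The number $\bar r$ is the typical size of the next window. The number $\rho$ is the length of the projection of $h$ on the span of the $N-1$ best samples.

Let $(x,e)$ be the next accepted sample, and put $J=e/(m\,u\cdot x)$ and $F=1+(\rho+1)|J|$. Since $|mu-h|\le2\rho$, the next error satisfies
$$h'^{(i)}=(1-g_iJ)h^{(i)}+O(F),\qquad h'=(1-J\gamma(h))h-Jb(h)+O(F).\tag{15}$$
Call the step *exceptional* if its window lies outside $[M^{0.1},M^{0.36}]$. Put $Y(g)=\log|1-gJ|$, except that $Y(g)=0$ on exceptional steps. In Lemmas 4 and 5, probabilities are conditional on the history up to $t_k$.

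**Lemma 4.** Suppose $M^{0.99}\le m\le M^{1.01}$ and $\bar r\le M^{0.35}$. The step is exceptional with probability at most $M^{-0.6}$, and
$$\Pr(|J|>y)\le Ca/y,\qquad\Pr(F>y)\le C\bar r/y.\tag{16}$$
Fix $c_1>0$. There are variables $Y^+(g)\ge Y(g)$, with $Y^+(0)=0$, such that
$$\begin{gathered}\mathrm E[Y^+(g)-Y(g')]\le-ca^2+M^{-1/2},\qquad|\mathrm E\,Y(g')|\le Ca^2+M^{-1/2},\\ \mathrm E[Y^+(g)^2+Y(g')^2]\le Ca.\end{gathered}\tag{17}$$
These bounds hold whenever $g,g'\in[0,g_*]$ are determined before the accepted sample and $|1-g'|\ge\max(1,|1-g|+c_1)$. The constants may depend on $c_1$.

The drift is thus of order $a^2$, while the variance may be of order $a$. The next lemma compares $a$ with the drift of the following steps. Put $K_*=(100\,\Gamma\log M)^{1/3}$ and $U_j=\mathrm E[a_k^2+\dots+a_{k+j}^2]$.

**Lemma 5.** If $M^{0.99}\le m\le M^{1.01}$ and $K\le K_*$, then, with $n_*=\lceil C\log\log M\rceil$,
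$$U_{n_*}\ge c\max\big(m^{-1/3},\;K_*^{-3}\,a\log^4(K_*/a)\big).\tag{18}$$

Fix $0<\varepsilon\le1$ and let $D_k=\sum_{j<k}a_j^2$. A *stage* ends at the first index $\tau$ at which
$$D_\tau\ge\varepsilon\log M,\quad\text{or}\quad m_\tau\notin[M^{0.99},M^{1.01}],\quad\text{or}\quad\bar r_\tau>M^{0.35},\quad\text{or}\quad\tau\ge M^{0.4}.\tag{19}$$

**Lemma 6.** Let $V=\sum_{k<\tau}a_k(1+\log(1/a_k))$. Then $\mathrm EV\le C(\log M/\log\log M)^2$ and $\mathrm E\tau\le M^{0.34}$.

Fix $\eta>0$. With probability $1-O((\log\log M)^{-2})$, a stage has the following properties.

- **(S1)** The true and reduced filters agree up to $t_\tau\le2M^{1.1}$, (T1)–(T3) hold, and no step is exceptional. One of the first two conditions in (19) holds at $\tau$.
- **(S2)** $\sum_{k<\tau}F_k\le M^{0.8}$.
- **(S3)** For each of a fixed number of sequences $Y$ or $Y^+$ covered by (17), every partial sum is within $\eta\log M$ of the sum of its conditional means.

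Property (S1) follows from Lemmas 1, 2, 4 and 6, because (13) bounds $r_n^2$ by $M^{0.69}$ and hence each waiting time by $M^{0.7}$. For (S2), apply Markov's inequality to $\sum_{k<\tau}\min(F_k,M^{0.8})$, whose mean is at most $CM^{0.75}\log M$ by (16). Property (S3) is Doob's inequality together with the bound on $\mathrm EV$.

Finally, for a fixed $\delta\in(0,0.01]$, call a regular state *dominant* if $\log\|S^{-1}\|\le M^{2/3+\delta}$ and, when $\alpha>-1$, also $|h^{(i)}|\le M^{1-\delta}$ for all $i\ge2$.

**Lemma 7.** Fix $B,M_0,y>0$. From states with $|h|\le B$ and $\|S\|\le B$, the true filter reaches $\{|h|<y\}$ with probability bounded away from zero. The same holds for the set of dominant states with $|h|\ge M_0$.

### 3.4 Proof of Theorem 1(a) and Corollary 1

Apply Lemma 4 with $g=g_i$, $g'=0$ and $c_1=\min(g_0,2-g_*)$, and take $\varepsilon=1$. Consider a stage started at scale $M_1$. By (S3), the product of the factors $|1-g_iJ|$ between states $j$ and $k$ is at most $CM_1^{2\eta}e^{-c(D_k-D_j)}$. By (15) and (S2),
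$$m_k\le CM_1^{2\eta}\big(M_1e^{-cD_k}+M_1^{0.8}\big),\qquad k\le\tau.\tag{20}$$
With this $c$, set $\varepsilon_2=\min(c/4,0.005)$, $\delta=\varepsilon_2/(C_0(C_0+4))$ and $\eta=\delta/10$.

Let $\Phi=\max(|h|,\|S\|,(\log^+\|S^{-1}\|)^{3/2})$. We claim that, for a fixed $\delta_1>0$, the filter passes from $\Phi\le M$ to $\Phi\le M^{1-\delta_1}$ with probability $1-O((\log\log M)^{-2})$. Events of that order of probability are discarded below.

First run $\lceil\log_{1/\lambda}M\rceil$ iterations. Samples with $|e_n|>M^{0.34}$ are negligible by Lemma 2(i), and the denominators in (9) all exceed $M^{-0.1}$. Afterwards $|h|\le2M$ and $\log\|S^{-1}\|\le2M^{2/3}$. By (T1), $\|S\|\le C\log^2M$ for the rest of the argument. Restart the clock.

It suffices to reach a state that satisfies, for a fixed $\delta'\in(0,0.01/C_0]$,
$$|h|\le M^{1-(C_0+4)\delta'},\qquad\log\|S^{-1}\|\le M^{2/3+\delta'}.\tag{21}$$
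Indeed, Lemma 3 with parameter $\delta'$ then gives $|h_\nu|\le M^{1-4\delta'}$ and $\nu-\ell_\nu\le2M^{2/3-2\delta'}$. By (12), $\Phi\le M^{1-\delta'}$.

Apply Lemma 3 with parameter $\delta$, and stop at the first of three events.

1. *The error norm is below $M^{1-2\delta}$ at a time $n\le4M^{2/3-2\delta}$.* Since $S_n\succeq\lambda^nS_0$, condition (21) holds with $\delta'=2\delta/(C_0+4)$.
2. *The error norm is below $M^{1-\varepsilon_2}$.* By (13), condition (21) holds with $\delta'=C_0\delta$.
3. *Time $\nu$ is reached without either event.* No virtual sample remains. By (T3), (12) and (13), the state is regular at a scale $M_1\in[M^{1-\varepsilon_2},2M^{1+C_0\delta}]$. Run one stage. By (20), the error norm stays below $M_1^{1+3\eta}\le M^{1+1.4C_0\delta}$ and ends below $M_1^{1-2\varepsilon_2}\le M^{1-\varepsilon_2}$. By (13), condition (21) holds with $\delta'=C_0\delta$.

This proves the claim. Along the scales $M_0^{(1-\delta_1)^{-j}}$, the failure probabilities sum to at most
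$$C\sum_{j\ge1}(\log\log M_0+cj)^{-2},$$
which is below $1/2$ for large $M_0$. Hence $\{\Phi\le M_0\}$ is reached from every state with probability at least $1/2$. By Lemma 7, each set $\{|h|<y\}$ is reached with probability bounded below over all states. Lévy's zero–one law shows that it is visited infinitely often almost surely. This proves (a).

The proof used only (7) and the fact that the diagonal gains are continuous with values in a compact subset of $(0,2)$. Both hold for the filters in Corollary 1. ∎

### 3.5 Proof of Theorem 1(b)

Suppose first that $\alpha>-1$. Since $g_*>2$, we have $g_*-1>\max(1,|1-g_0|)$. So there is $c_1>0$ such that, for large $h$ in a narrow cone around the first tap direction,
$$|1-g_1|\ge1+c_1,\qquad|1-g_1|\ge|1-g_i|+c_1\quad(i\ge2).$$
Inside the cone, Lemma 4 applies with $g'=g_1$ and with $g=0$ or $g=g_i$. With its constants, choose $\varepsilon$ so that $C\varepsilon\le0.005$. Then choose $\delta<\min(0.01/C_0,\ \varepsilon/C_0,\ c\varepsilon/2)$ and $\eta=\delta/10$.

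Run a stage from a dominant state, stopping also if the cone is left. Let $\Theta_k$ be the sum of the conditional means of $Y(g_1)$ over the first $k$ steps. By (17), for $j\le k$,
$$c(D_k-D_j)-1\le\Theta_k-\Theta_j\le C(D_k-D_j)+1.$$
For $i\ge2$, the conditional means of $Y^+(g_i)$ between $j$ and $k$ sum to at most $\Theta_k-\Theta_j-c(D_k-D_j)+1$. Now (15), (S2) and (S3) give
$$e^{\Theta_k}M^{1-2\eta}\le|h_{t_k}^{(1)}|\le e^{\Theta_k}M^{1+2\eta},\qquad|h_{t_k}^{(i)}|\le e^{\Theta_k-cD_k}M^{1-\delta+3\eta}.\tag{22}$$
Thus the filter leaves neither the cone nor the range in (19). The stage ends with $D_\tau\ge\varepsilon\log M$, at a scale $M'\in[M^{1+\delta},M^{1.01}]$. Throughout the stage, the error norm lies in $[M^{1-4\eta},M'M^{7\eta}]$.

The final state is again dominant, for the following reasons.

- By (22), $|h^{(i)}|/M'\le M^{-2\delta}\le M'^{-\delta}$ for $i\ge2$.
- By (13), $\log\|S^{-1}\|\le M'^{2/3+\delta}$, and (T1) gives $\|S\|\le M'$.
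- Since $\tau\ge D_\tau>C_0\delta\log M$, Lemma 3 shows that no virtual sample remains, outside an event of probability $O(1/\log M)$. Then (T3) and (12) give the required eigenvalue gaps.

If $\alpha=-1$, all taps have the same factor $1-g_*J$. The same conclusions then hold with no cone restriction.

Repeat the stages. Since $\log M$ grows geometrically, the failure probabilities sum to less than $1/2$ for a large initial scale. If no stage fails, a stage at scale $M$ ends by time $CM^{1.1}$, and its error norm exceeds $M^{0.98}$ throughout. Hence $|h_n|/n^{4/5}\to\infty$.

By Lemma 7, this event has probability bounded below on each set $\{|h|\le B,\|S\|\le B\}$. By Lévy's zero–one law, almost every path that visits such a set infinitely often would also diverge, which is impossible. Hence $|h_n|+\|S_n\|\to\infty$ almost surely. Since $\mathrm E\|S_n\|\le\|S_0\|+N/(1-\lambda)$, it follows that $|h_n|\to\infty$ in probability. ∎

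## 4. Numerical Examples

The numbers here are evaluations of formulas, not simulations. The first two experiments of [5] use $N=128$ and $\alpha=0$, for which (5) gives $\theta_c=512/129\approx3.97$. Their choices $\theta=64$ and $\theta=8$ have peak gains $32.25$ and $4.03$. By comparison, the condition of [5] allows $\theta$ up to about $3400$ for the first system, at $\lambda=0.995$ and large bandwidth.

This does not conflict with the learning curves in [5]. Theorem 1 gives no bound on the time at which divergence begins, and that time may be very long. Those experiments also use tapped-delay-line regressors, which Assumption 2 does not cover.

The steady-state formulas of [5] depend on $\theta$ and $\lambda$ only through $(1-\lambda)\theta$, whereas (5) does not involve $\lambda$. Two designs with the same predicted mean-square deviation can therefore lie on opposite sides of the threshold.

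## 5. Conclusion

For a fixed system, independent Gaussian regressors and arbitrary independent nonzero noise, PRMCC has zero POD when its peak gain is below $2$. Its error tends to infinity in probability when the peak gain is above $2$. Under the same assumptions, RMCC always has zero POD, and clipping the gains below $2$ gives PRMCC the same property.

The case $g_*=2$ and tapped-delay-line regressors remain open. Part (a) is a recurrence statement and does not assert a stationary law or bounded moments. Part (b) does not assert that the POD equals one.

## Appendix A. Proofs of Lemmas 1–3

**Lemma 1.** A standard Gaussian vector lies within distance $y$ of a given proper subspace with probability at most $y$. A union bound over the spans of at most $N-1$ earlier samples bounds all the relevant determinants below by $M^{-C}$. With the Gaussian tail bound, this gives (T1).

In a block as in (T2), each sample has conditional probability at least $c\Gamma\log M/T$ of satisfying $e_n^2\le T$, by (8). Chernoff's bound and a union bound over at most $M^4$ blocks give (T2) for large $\Gamma$.

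In the setting of (T3), (13) gives $|n-z|\le M^{0.69}$ for every stored score $z$. The density bound for $e_n$ gives
$$\Pr(|s_n-z|\le\log^3M\mid\text{past})\le\frac{CM^{-0.99}\log^3M}{\sqrt{1+|n-z|}}.$$
The sum over $n$ is at most $M^{-0.64}$. At most $N+M^{0.4}$ scores are ever stored, so (T3) follows. ∎

**Lemma 2.** Write $\ell=\ell_{n-1}$. In case (i), (12) gives $|k_n|\le M^C\lambda^{\ell-s_n}$, while $e_n^2\le CM^2+\ell-s_n$. This proves the claim.

In case (ii), let $k^*=u/(u\cdot x_n)$, so that $|k^*|\le M^C$. In the objective (10) at $k^*$, the terms of sample $n$ and of the $N-1$ best earlier samples vanish. The minimum is therefore at most $M^C\lambda^{-\ell}$. Each of these $N$ samples $x$ thus satisfies $|x\cdot(k_n-k^*)|^2\le M^C\lambda^{\log^2M}$. Now use (T1) and $|e_n|\le CM$. ∎

**Lemma 3.** Stop the process at time $M^{0.8}$. Put $j_0=\lceil2\delta\log_2M\rceil$ and $\nu_{j_0+1}=0$. For $0\le j\le j_0$, let $\nu_j$ be the time of the $N$th sample with $|e_n|\le2^jp_n$.

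For $\nu_{j+1}<n\le\nu_j$, we have $\ell_{n-1}\ge-4^{j+1}p_n^2$ and $n\le4p_n^2$. A sample with $|e_n|>2^{j+2}p_n$ therefore has score below $\ell_{n-1}-8p_n^2$, and it is negligible by Lemma 2(i). Call the other samples *candidates*.

By (8), each candidate satisfies $|e_n|\le2^jp_n$ with conditional probability at least $c$. So the number of candidates in $(\nu_{j+1},\nu_j]$ has exponential tails. Since $2^{j+2}p_n\le M^{1/2}$, (8) and (9) show that a candidate multiplies $\max(|h|,M^{1/2})$ by more than $y$ with conditional probability at most $C/y$.

In each interval, the number of candidates and the sum of the $\log^+$ of these factors thus have conditional second moments at most $C$, independently of $\delta$. Chebyshev's inequality for martingales, over the $j_0+1$ intervals, proves the first assertion up to time $\min(\nu,M^{0.8})$.

Next apply (T2) to the block $(4T,5T]$, with $T=\lceil\max(M^{1/2},(\Gamma H\log M)^{2/3})\rceil$. It gives $\nu\le5T<M^{0.8}$.

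Finally, the probability that some $n\le4M^{2/3-2\delta}$ has both $|e_n|\le p_n$ and $|h_{n-1}|\ge M^{1-2\delta}$ is $O(M^{-\delta})$. At later times, $|e_n|\le p_n$ implies $s_n\ge3n/4$, which exceeds every virtual score. ∎

## Appendix B. Proof of Lemma 4

**The next window.** Let $t'$ be the next acceptance time and $r$ its window. All current scores are at most $t+C\log M$. The density bounds therefore give
$$\Pr(t'-t>yq^2)\le Ce^{-cy},\qquad r^2\le\bar r^2+t'-t.\tag{B.1}$$
Also, $r\ge c\bar r$ with probability at least $c$. This is automatic if $t-\ell_t\ge q^2$, and otherwise $t'-t>q^2$ has probability at least $c$.

At most $M^{0.2}+1$ times have a window in $(0,M^{0.1})$, and each has acceptance probability at most $CM^{-0.89}$. With (B.1), this bounds the exceptional probability. It follows that $\mathrm Er\le C\bar r$ and
$$\mathrm E\min(1,r/\rho)^j\asymp a^j\qquad(j=1,2),\tag{B.2}$$
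whether or not exceptional steps are removed.

**The accepted sample.** Condition on $t'$ and on the history before it. Write $\xi=x\cdot h=e-v$ and $\cos\phi=u\cdot h/m$. The component of $x$ orthogonal to $h$ is standard Gaussian and independent of $(e,v)$. Hence
$$J=\frac e{\xi\cos\phi+\rho Z},\qquad1-gJ=\frac{(\cos\phi-g)e+\zeta}{e\cos\phi+\zeta},\qquad\zeta=\rho Z-v\cos\phi,\tag{B.3}$$
where $Z$ is standard normal. Thus $\Pr(\rho|J|>y\mid e,v)\le|e|/y$. Also,
$$\Pr(|J|>y)\le\frac{Cr/(my)}{\min(1,r/m)},$$
because the denominator bounds the acceptance probability from below, up to a constant. Averaging over $r$ gives (16).

Assume now that the step is not exceptional. Consider the product of the uniform law on $(-r,r)$ and the noise law. With respect to it, $(e,v)$ has a bounded density proportional to $\exp(-(e-v)^2/2m^2)$. Replacing this expression by $\exp(-v^2/2m^2)$ changes the density by $O(r/m)$ uniformly. Under the new law, $e=rQ$, where $Q$ is uniform on $(-1,1)$ and independent of $v$. The laws of $v$ form a tight family. The second-moment bounds below show that the replacement changes all means by $O(M^{-0.63})$.

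Put $\omega=r/\rho$, $\psi(y)=\mathrm E\log|y+Z|$ and $\Psi(y)=\mathrm E\psi(yQ)$. Differentiation gives $\psi''=1-y\psi'$ and $\psi'(0)=0$, so
$$\psi'(y)=e^{-y^2/2}\int_0^ye^{s^2/2}\,ds.$$
Hence $\psi''$ and $\psi'''$ are bounded, $\Psi$ increases strictly on $[0,\infty)$, and $\Psi'(y)\ge cy$ on each bounded interval $[0,C]$.

**The case $\omega\le1$.** Take $Y^+=Y$. Since $\int\log^2|1-y/z|\,dz=C|y|$, integration over $Z$ gives $\mathrm EY(g)^2\le C\omega$.

With $y_0=-v\cos\phi/\rho$, the mean of $Y(g)$ given $v$ is
$$\mathrm E_Q\big[\psi(y_0+(\cos\phi-g)\omega Q)-\psi(y_0+\omega Q\cos\phi)\big].$$
Because $\mathrm EQ=0$, this expression and its partial derivatives in $y_0$ and $\cos\phi$ are $O(\omega^2)$. We have $\rho\ge M^{0.1}$ and $1-\cos\phi\le\rho^2/m^2$. Tightness of $v$ therefore gives, uniformly as $M\to\infty$,
$$\mathrm EY(g)=\Psi(|1-g|\omega)-\Psi(\omega)+o(1)\,\omega^2+O(r/m).$$
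Moreover, $\Psi(|1-g|\omega)-\Psi(|1-g'|\omega)\le-c\omega^2$.

**The case $1<\omega\le\infty$.** Take $Y^+=\max(Y,-B)$, with $B$ chosen below. Here $\cos\phi\to1$ uniformly. Given $\zeta$, the variable
$$\log|srQ+\zeta|-\log\max(r,|\zeta|)$$
is bounded above for $|s|\le C$. It has bounded moments of every order for $1/2\le|s|\le C$. By (B.3), $Y^+(g)$ and $Y(g')$ have bounded moments of every order.

By uniform integrability, $\mathrm E[Y^+(g)-Y(g')]$ is within $o(1)$ of its value at $v=0$, $\cos\phi=1$. That value is continuous in $(g,g',1/\omega)$ on the compact parameter set. As $B\to\infty$, it decreases to
$$\Psi(|1-g|\omega)-\Psi(|1-g'|\omega)<0,$$
which is read as $\log(|1-g|/|1-g'|)$ at $\omega=\infty$. By compactness, one choice of $B$ makes the value at most $-c$ everywhere.

In both cases, (17) holds conditionally with $\min(1,\omega)$ in place of $a$. Now average using (B.2). ∎

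## Appendix C. Proof of Lemma 5

For $N=1$ we have $a=1$, and there is nothing to prove. Let $N\ge2$. Put $\beta=|b(h)|+q$, and let $f$ be the unit vector along the best sample. Note that $|f\cdot h|\le\rho$.

The idea is to make $|f\cdot h|$ large. Later steps are then small, so that $N-1$ new samples stay nearly orthogonal to $h$. Once they have displaced $f$, the distance $\rho$ is small.

**Step 1: small motions.** If consecutive steps have sufficiently small $\sum|J|$, then
$$h_{\rm end}=\pi h+O\Big(\beta\sum|J|+\sum F\Big),\qquad\pi=1+O\Big(\sum|J|\Big).\tag{C.1}$$
Also, $b(h_{\rm end})=\pi b(h)$ up to an error of the same order.

To see this, write the successive errors as $\pi_jh+d_j$, where $\pi_j$ is the product of the factors $1-J\gamma$ in (15). Homogeneity and the Lipschitz property of $b$ give
$$|d_{j+1}|\le(1+C|J_j|)|d_j|+C\beta|J_j|+CF_j.$$
Iteration proves (C.1).

**Step 2: insertions.** Suppose $\rho\ge q$ and $K\le K_*$, and fix a subspace $\mathcal E$ of dimension at most $N-2$. With probability at least $cK^{-3/2}$, the next step satisfies
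$$\begin{gathered}q^2/K\le t'-t\le2q^2/K,\qquad q/(4\sqrt K)\le|e|\le q/(2\sqrt K),\qquad|v|\le q,\\|x|\le C,\qquad|\xi\cos\phi+\rho Z|\asymp\rho,\qquad|x\cdot b|\ge c|b|,\qquad\operatorname{dist}(x,\mathcal E)\ge c.\end{gathered}$$
Indeed, the acceptance probability per unit time is at most $CK/q^2$ during this period. Each of about $q^2/K$ times produces the stated $(e,v)$ with probability at least $cq/(m\sqrt K)$. Given $(e,v)$, each condition in the second line fails with small Gaussian probability. For the last condition, use a unit vector orthogonal to both $h$ and $\mathcal E$.

Call such a step an *insertion*. Its sample becomes the best one, with a score margin of at least $q^2/(2K)$. It satisfies
$$|J|\asymp q/(\sqrt K\rho),\qquad F\le Cq,\qquad|x\cdot h|\le2q.\tag{C.2}$$

**Step 3: states with bounded $K$.** Define the *level*
$$\mu=\min\big\{1,\ \max(\sqrt{q/\beta},\ |f\cdot h|/\beta)\big\}.$$
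Let $\chi_{-1}(y)=y^2$ and $\chi_i(y)=y(4+\log(1/y))^i$ for $0\le i\le4$. These functions increase on $(0,1]$. For each fixed $K_0$, we show that states with $K\le K_0$ and $m\ge M^{0.99}/K_0$ satisfy
$$U_{(i+2)(N+1)}\ge c\chi_i(\mu),\qquad-1\le i\le4.\tag{C.3}$$
Constants in this step may depend on $K_0$.

Make up to $N$ insertions, which has probability at least $c$. Stop if $\rho\le Bq$, where $B$ is a large constant. In that case $a\ge c$, which suffices for (C.3). Otherwise every insertion has $|J|\le C/B$, so (C.1) applies and $K$ stays bounded. We claim that we then reach, just after an insertion, a state with
$$\rho\le Cq/\mu.\tag{C.4}$$
Take a large constant $B_1$ and distinguish two cases.

- *Suppose $\mu^2\beta\le B_1q$.* Make one insertion, then up to $N-1$ more, stopping if $\rho\le q/\mu$. Each further insertion has $|J|\le C\mu$, and so $\beta|J|\le Cq/\mu$.
- *Suppose $\mu^2\beta>B_1q$.* Then $|f\cdot h|\ge\mu\beta$. Make $N-1$ insertions. Before each one, the original $f$ is among the $N-1$ best samples. While $|f\cdot h|\ge\mu\beta/4$, (C.2) gives $\beta|J|\le Cq/\mu$. The error in (C.1) is then at most $Cq/\mu\le C\mu\beta/B_1$, so that inequality persists.

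In either case, unless we stopped earlier, each of the last $N-1$ samples ends with $|x\cdot h|\le Cq/\mu$, by (C.1) and (C.2). Choosing $\mathcal E$ as the span of the preceding ones makes these samples well conditioned. They are the $N-1$ best samples, so (C.4) holds.

This proves (C.3) for $i=-1$, and for every $i$ when $\mu$ is bounded below. Assume now that $\mu$ is small, and argue by induction on $i$. Since $\beta\ge q/\mu^2$, the vector $b$ has changed by only a small fraction of its length. In the state (C.4), the new best sample $f$ therefore satisfies $|f\cdot b|\ge c\beta$. Also $\rho^2\le Cq\beta$.

In this state, $t-z_1$ and $z_1-\ell_t$ are both of order $q^2$. With probability at least $c$, the next step has
$$t'-t\le q^2,\qquad t'-z_1<e^2<t'-\ell_t,\qquad|v|\le q.$$
Then $f$ stays best and $|e|\asymp q$. Take a large constant $B_2$, a small constant $c_2$, and a dyadic number $y\in[B_2q/\rho,c_2]$. By (B.3), we have in addition $y<|J|\le2y$ with probability at least $cq/(\rho y)$. On this event, (15) gives
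$$|f\cdot h'|\ge cy\beta-C\rho\ge cy\beta/2,$$
because $\rho\le Cq\beta/\rho\le Cy\beta/B_2$. The new state has $m'\asymp m$, $\beta'\le C\beta$ and bounded $K$. Its level is at least $cy$.

These events are disjoint for different $y$. By induction, their total contribution is at least
$$c\sum_y\frac q{\rho y}\chi_{i-1}(y)\ge c\chi_i(q/\rho)\ge c\chi_i(\mu),$$
provided that $\rho/q$ exceeds a large constant. If it does not, then $a\ge c$. This proves (C.3).

**Step 4: waiting until $K$ is bounded.** Start from a state with $K\le CK_*$. Stop at the first state at which $\ell\ge t-9q^2$ or $|h|\notin[m/2,2m]$. We claim that, with probability at least $c$:

- we stop by time $t+q^2$, after at most $C\log(2K)$ steps;
- these steps satisfy $\sum\rho|J|\le C\bar r$;
- the best sample is unchanged, if its score was at least $t-q^2$.

If the error norm has stayed in $[m/2,2m]$, the final state then has $K\le C$.

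For the estimate, freeze $h$ at its initial value after stopping. Consider the event that $(t,t+q^2]$ contains no sample with $|e|\le2q$ and at least $N$ samples with $2q<|e|\le3q$. Both types have conditional probability of order $q^{-2}$ at each time, so this event has probability at least $c$. It gives the time bound and the third assertion.

For $j\ge2$, a sample in this period with $2^jq<|e|\le2^{j+1}q$ cannot be accepted once $N$ samples with $|e|\le2^{j-1}q$ have arrived in the period. By (8), the expected number of such acceptances is at most $C$. The same bound holds for $|e|\le4q$, and every accepted error is at most $\bar r+q$. The expected number of steps is thus at most $C\log(2K)$. By (B.3),
$$\mathrm E\sum(\rho|J|)^{1/2}\le C\,\mathrm E\sum|e|^{1/2}\le C\bar r^{1/2}.$$
Markov's inequality with large constants completes the claim.

**Step 5: conclusion.** Apply Step 4 to the state in the lemma, and take a large constant $B$. If we meet a state with $|h|\in[m/2,2m]$ and $\rho\le B\bar r$, then $a\ge c/K$ there. Otherwise $\sum|J|\le C/B$. By (C.1), the error norm then stays in $[m/2,2m]$, and the final state has $\beta'\le C(\beta+\bar r)$. By (C.3),
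$$U_{n_*}\ge c\min\Big\{K^{-2},\ \chi_4\big(\sqrt{q/(\beta+\bar r)}\big)\Big\}.\tag{C.5}$$
Since $\beta+\bar r\le Cm$, this gives the first bound in (18).

If $\rho\le BK_*q$, then $a\ge1/(BK_*)$, and $U_{n_*}\ge a^2$ gives the second bound. Otherwise put
$$y=\frac q{\sqrt K\rho}=K^{-3/2}a\le\min(a,1/K_*).$$
Then $\log(1/y)\ge\frac12\log(K_*/a)$, so it suffices to prove
$$U_{n_*}\ge cK_*^{-3/2}\chi_4(y).\tag{C.6}$$
If $y^2\beta\le B\bar r$, then $\sqrt{q/(\beta+\bar r)}\ge cy/\sqrt K$. Since $y\le1/K_*$, (C.5) implies (C.6).

If $y^2\beta>B\bar r$, make one insertion, which has probability at least $cK^{-3/2}$. By (15) and (C.2), the new best sample has $|f\cdot h|\ge cy\beta$. Now apply Step 4, which keeps this sample best. While $|f\cdot h|\ge cy\beta/4$, we have $\sum|J|\le C\bar r/(y\beta)$. The error in (C.1) is then at most $C\bar r/y\le Cy\beta/B$. So the inequality persists, and the error norm does not leave its interval. We reach a state with bounded $K$ and level at least $cy$, and (C.3) gives (C.6). ∎

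## Appendix D. Proof of Lemma 6

Write $L=\log\log M$. Each $a_j^2$ occurs in at most $n_*+1$ of the sums that define $U_{n_*}$. Hence
$$\mathrm E\sum_{k<\tau}U_{n_*}(k)\le(n_*+1)(\log M+n_*+1)\le CL\log M.$$
By Lemma 5, states with $K\le K_*$ contribute at most $C(\log M/L)^2$ to $\mathrm EV$. Their expected number is at most $M^{0.338}$.

Let $X$ be the number of states $k<\tau$ with $K_k>K_*$. We show that
$$\mathrm EX\le CL(\mathrm EV+\log M).\tag{D.1}$$

Put $\Omega=\sum_{k+1<\tau}|\log(m_{k+1}/m_k)|$. We have $m'\le(1+C|J|)m+1$, and (16) gives $\mathrm E\log(1+C|J|)\le Ca(1+\log(1/a))$. The downward variation exceeds the upward variation by at most $\log M$. Therefore $\mathrm E\Omega\le C(\mathrm EV+\log M)$.

An *excursion* starts at a state with $K>K_*$ and ends just before the next state with $K\le K_*/8$. On (T2), there are at most $1+\Omega/\log2$ excursions before $\tau$. To see this, suppose $K_j\le K_*/8$ and $K_k>K_*$, where $j<k<\tau$, and suppose the error norm stays within a factor $2$ of $m_j$ in between. Then
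$$t_k-\ell_{t_k}\ge0.6K_*^2q_j^2,\qquad t_k-t_j\ge0.5K_*^2q_j^2.$$
By the choice of $K_*$, (T2) applies to the last $T=\lceil K_*^2q_j^2/8\rceil$ times up to $t_k$. It gives $t_k-\ell_{t_k}\le2T$, a contradiction. All these times are at most $M^2$, because on (T2) each waiting time is at most $M^{0.7}$.

Consider the potential
$$W=\sum_{j=1}^N\log\big(1+(t-z_j)^+/q^2\big).$$
Within an excursion, the mean waiting time is at most $Cq^2/K_*$. With $q$ held fixed, the passage of time thus adds at most $C/K_*$ to the mean of $W$. The acceptance then replaces the term $\log(1+r^2/q^2)$ by $\log(1+e^2/q^2)$. This never increases $W$. It lowers $W$ by at least $1$ when $|e|\le r/2$, which has probability at least $c$. So the mean change with $q$ fixed is at most $-c$. Updating $q$ adds at most $N\log^+(m_k/m_{k+1})$.

Set the potential to zero outside excursions and at $\tau$. Its initial value is at most $C\log M$. Entering an excursion costs at most $CL$, apart from the update of $q$, unless the waiting time exceeds $q^2\log^2M$. By (B.1), those long waits have total expected cost $O(1)$. Summing the increments gives
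$$c\,\mathrm EX\le C\log M+CL(1+\mathrm E\Omega),$$
which proves (D.1).

Finally, Young's inequality gives
$$a(1+\log(1/a))\le Ca^{2/3}\le C(L^{-2}+L^4a^2).$$
Using this for the states counted by $X$, we obtain
$$\mathrm EV\le C(\log M/L)^2+CL^{-1}(\mathrm EV+\log M)+CL^4\log M.$$
Since $V\le M^{0.4}+1$, we may absorb the middle term for large $M$. This bounds $\mathrm EV$. Then (D.1) gives $\mathrm E\tau\le M^{0.34}$. ∎

## Appendix E. Proof of Lemma 7

Start with $|h|\le B$ and $\|S\|\le B$. With probability at least $c$, each of the next $N$ samples has $|x|\le C$, $|v|\le C$ and $|u'\cdot x|\ge c$, and lies at distance at least $c$ from the span of the preceding ones. By (9), the errors stay bounded, so the weights stay bounded below. The resulting state lies in a compact subset of the state space that depends only on $B$.

The update is continuous, so the probability of reaching an open set is lower semicontinuous in the initial state. It therefore suffices to reach the interior of each target set with positive probability from each single state. We use the standard control-model argument [10, Ch. 7], in the original coordinates.

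Fix $v_0\ne0$ in the support of the noise. Call a state *attainable* if each of its neighborhoods is reached with positive probability. The attainable set is closed, and it is preserved by an update with any chosen input and noise $v_0$. A zero input multiplies $\mathbf P^{-1}$ by $\lambda$ and leaves the error unchanged.

Apply $k$ zero inputs and then the $N$ coordinate vectors. For the $j$th of these, compare the minimizer in (10) with the $j$th coordinate vector. This shows that the gain vector $\mathbf y$ satisfies $\mathbf y^T\mathbf P^{-1}(0)\mathbf y\le[\mathbf P^{-1}(0)]_{jj}$. So the errors are bounded, and the weights bounded below, uniformly in $k$. A subsequential limit as $k\to\infty$ is an attainable state with $\mathbf P^{-1}$ diagonal and positive definite.

From a diagonal state, apply $k$ zero inputs and then $s$ times the $j$th coordinate vector. The state stays diagonal, and only the $j$th tap error $h_j$ changes. It becomes
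$$h_j-\frac{g_j\kappa s(sh_j+v_0)}{\lambda^{k+1}[\mathbf P^{-1}]_{jj}+\kappa s^2}\ \longrightarrow\ (1-g_j)h_j-\frac{g_jv_0}s\qquad(k\to\infty).$$
A suitable $s$ makes the limit arbitrarily small. Treating the taps in turn reaches the first target set.

For the second, take $k=\lceil\log^3M\rceil$. Apply this operation with $s=1$ to $j=N,\dots,2$, and then with $s=1/M$ to $j=1$. All the weights $\kappa$ stay bounded below as $M\to\infty$. The first tap error has order $M$, and the others stay bounded. The diagonal entries of $\mathbf P^{-1}$ have orders $M^{-2},\lambda^k,\dots,\lambda^{(N-1)k}$. Normalization changes the eigenvalues only by bounded factors. For large $M$, this state is therefore interior to the set of dominant states with $|h|\ge M_0$. ∎
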